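# IDENTIFIABLE INTERVENTIONS BY MOVING ALONG A LINE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An intervention on a nonnegative sparse code can be well defined although the code is not unique. Anonymous (2026) characterizes these interventions by signed circuits and determines their exact ambiguity and minimax error under noise. We give a shorter, self-contained proof at full strength. One induction along an arbitrary circuit yields both finite stability and the circuit characterization. It needs neither closedness of polyhedral cones nor conformal decomposition. The minimax estimator comes from maximizing a variance, which removes the nonsmooth optimality condition and the finite-intersection argument of Lipschitz extension. We also simplify that paper's forest algorithm and hardness theorem. The algorithm loses its zero-pivot case, and its operation bound improves from $O(mk^4)$ to $O(mk^3)$. Hardness follows by completing one square.

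## 1 INTRODUCTION

A sparse autoencoder writes an activation as $Dz$, with $z$ nonnegative and sparse. An intervention subtracts $DWz$, where $W$ is diagonal. Several codes may explain one activation, so the subtracted vector may be ambiguous. Theorems 1 and 2 of Anonymous (2026), henceforth *the source*, say exactly when it is determined and how much it amplifies noise. We treat these two statements together as the source's main theorem. Their proof has three substantial parts: a limit argument for polyhedral cones, a conformal decomposition into circuits, and a one-point Lipschitz extension. *How much of this does the theorem need?*

Take two columns, one-sparse codes, and a difference of codes $h=(\alpha,-\beta)$ with $\alpha,\beta>0$. If $d_1=d_2$, we can move $h$ forever in the null direction $(1,-1)$ without changing its signs. That direction is itself a difference of codes, so an identifiable intervention ignores it. If $d_1=-d_2$, the null direction $(1,1)$ is not a difference of codes, and the intervention need not ignore it. But now a coordinate vanishes whichever way we move. Thus $h$ lies between the sparser vectors $(\alpha+\beta,0)$ and $(0,-\alpha-\beta)$, and convexity bounds the intervention at $h$.

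Every circuit in the support of a difference behaves in one of these two ways. This replaces the first two parts of the original proof (Section 2.1). A second move along a line replaces the third (Section 2.2). Section 2 contains the entire proof of the main theorem. Sections 3 and 4 are independent of it and reprove the source's forest and complexity results, its Theorems 4, 5 and 9.

**Relation to prior work.** The theorems and definitions are due to the source, apart from the small strengthenings noted below. We keep its easy implications, its midpoint lower bound, and its two-budget dynamic program. Moving along a null vector until a coordinate vanishes is the textbook route to basic feasible solutions; Rockafellar (1970, Section 32) treats convex objectives. Kager (2022) uses a related step in a short proof that finitely generated cones are closed.

Our Lemma 2 is the equal-radius case of the intersection theorem of Kirszbraun (1934). Its comparison of pairwise distances is standard (Schoenberg, 1953; see the recent account of Gutev, 2026) and also appears in the source. Lim and McCann (2020) show by convex duality that the maximal variance on a compact set is its squared circumradius. We prove the inequality we need directly, by the step toward a single point familiar from enclosing-ball algorithms (Bădoiu and Clarkson, 2003).

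Minimal violating supports are classical in copositivity (Cottle et al., 1970). Related algorithms on trees are due to Ikramov (2002) and Das and Kempe (2008), and our count of table merges is a folklore tree-knapsack argument. Our contribution is the shorter proof assembled from these ideas.

## 2 Identifiability and noise amplification in one theorem

Let $D=[d_1,\dots,d_m]\in\mathbb R^{n\times m}$, $1\le k\le m$, $w\in\mathbb R^m$ and $W=\operatorname{diag}(w)$. The norm $\|\cdot\|$ is Euclidean. Set

$$\Sigma_k^+=\{z\ge0:|\operatorname{supp}z|\le k\},\qquad \mathcal Z_\varepsilon(x)=\{z\in\Sigma_k^+:\|Dz-x\|\le\varepsilon\}.$$

Let $\mathcal H_k^+$ consist of the vectors with at most $k$ positive and at most $k$ negative entries. A difference of two codes lies in $\mathcal H_k^+$. Conversely, each $h\in\mathcal H_k^+$ is the difference of the codes $h_+$ and $h_-$. The modulus, the ambiguity and the minimax error are

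$$\begin{aligned}
\kappa_k(w)&=\inf\{K\ge0:\|DWh\|\le K\|Dh\|\ \text{ for all }h\in\mathcal H_k^+\},\\
\Delta_w(x)&=\sup_{z,z'\in\mathcal Z_\varepsilon(x)}\|DW(z-z')\|,\\
R^*(\varepsilon)&=\inf_{\widehat v:\mathbb R^n\to\mathbb R^n}\ \sup_{z\in\Sigma_k^+,\ \|e\|\le\varepsilon}\|\widehat v(Dz+e)-DWz\|,
\end{aligned}$$

with $\inf\varnothing=\infty$. A *circuit vector* is a nonzero $c\in\ker D$ with inclusion-minimal support. It is *feasible* if $c\in\mathcal H_k^+$. The supports of the feasible circuit vectors form a hypergraph on $\{1,\dots,m\}$. Its connected components, including isolated vertices, are $H_1,\dots,H_r$.

**Theorem 1** (Identifiability and sharp modulus; source Theorems 1 and 2)**.** *The following are equivalent:*

- *(a) $Dz$ determines $DWz$ for $z\in\Sigma_k^+$;*
- *(b) $\ker D\cap\mathcal H_k^+\subseteq\ker(DW)$;*
- *(c) $w$ is constant on each $H_i$;*
- *(d) $\kappa_k(w)<\infty$.*

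*Moreover, for every $w$ and every $\varepsilon>0$, the following equalities hold in $[0,\infty]$:*

$$\sup_{x:\mathcal Z_\varepsilon(x)\ne\varnothing}\Delta_w(x)=2\varepsilon\kappa_k(w),\qquad R^*(\varepsilon)=\varepsilon\kappa_k(w).\tag{1}$$

For $w=\mathbf 1_G$, condition (c) says that the deleted group $G$ is a union of components.

### 2.1 Finite stability from an arbitrary circuit

*Proof of the equivalences.* For (d)⇒(a), apply the defining inequality to $z-z'$. For (a)⇒(b), compare the codes $h_+$ and $h_-$.

For (b)⇒(c), let $c$ be a feasible circuit vector with $c_i\ne0$. Then $Wc-w_ic$ is a null vector supported in $\operatorname{supp}c\setminus\{i\}$, so it is zero. Thus $w$ is constant on $\operatorname{supp}c$, and hence on each component.

For (c)⇒(d), choose $K<\infty$ such that

$$\|DWh\|\le K\|Dh\|\tag{2}$$

whenever the columns indexed by $\operatorname{supp}h$ are independent. This is possible because there are finitely many such supports, and on each of them $h$ is a linear function of $Dh$. We prove (2) for all $h\in\mathcal H_k^+$ by induction on $|\operatorname{supp}h|$.

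If the columns on $\operatorname{supp}h$ are dependent, take any circuit vector $c$ supported there, and put

$$T=\{t\in\mathbb R:h_i(h_i+tc_i)\ge0\ \text{ for all }i\}.$$

This is a closed interval containing $0$, and $T\neq\mathbb R$. For $t\in T$ we have $h+tc\in\mathcal H_k^+$ and $D(h+tc)=Dh$. At a finite endpoint of $T$ the support shrinks. By induction, the convex function $\varphi(t)=\|DW(h+tc)\|$ is therefore at most $K\|Dh\|$ at each finite endpoint.

If $T$ is bounded, convexity gives the same bound at $t=0$. If $T$ is a half-line, the nonzero products $h_ic_i$ all have the same sign, so $c$ is feasible. Then (c) makes $Wc$ a multiple of $c$. Hence $DWc=0$ and $\varphi$ is constant. In both cases $\varphi(0)\le K\|Dh\|$, which is (2). □

The induction also shows that a finite modulus is determined by the vectors of $\mathcal H_k^+$ supported on independent columns.

### 2.2 A mean of largest variance is a minimax estimate

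**Lemma 2** (Enclosing ball)**.** *Let $Z$ be a nonempty set. Suppose $y,p:Z\to\mathbb R^n$ satisfy $\|y(z)\|\le\rho$ and $\|p(z)-p(z')\|\le\|y(z)-y(z')\|$ for all $z,z'$. Then $p(Z)$ lies in a closed ball of radius $\rho$.*

*Proof.* The set $p(Z)$ has diameter at most $2\rho$. So the closed convex hull $C\subset\mathbb R^{n+1}$ of the points $(p(z),\|p(z)\|^2)$ is compact. Let $V(\mu,s)=s-\|\mu\|^2$ attain its maximum $V_*$ on $C$ at $(\mu_*,s_*)$.

At a finite convex combination of the generating points, with weights $\lambda_i$, the value of $V$ is the variance

$$\tfrac12\sum_{i,j}\lambda_i\lambda_j\|p_i-p_j\|^2\le\tfrac12\sum_{i,j}\lambda_i\lambda_j\|y_i-y_j\|^2=\sum_i\lambda_i\|y_i\|^2-\Big\|\sum_i\lambda_iy_i\Big\|^2\le\rho^2,$$

where $p_i=p(z_i)$ and $y_i=y(z_i)$. By continuity, $V_*\le\rho^2$.

Now move a fraction $t\in(0,1)$ of the way from $(\mu_*,s_*)$ to $(p(z),\|p(z)\|^2)$. The value of $V$ becomes

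$$(1-t)V_*+t(1-t)\|p(z)-\mu_*\|^2.$$

This is at most $V_*$, so $(1-t)\|p(z)-\mu_*\|^2\le V_*\le\rho^2$. Let $t\downarrow0$. □

*Proof of (1).* Write $\kappa=\kappa_k(w)$ and $E=\{h\in\mathcal H_k^+:\|Dh\|\le2\varepsilon\}$. Scaling gives

$$\sup_{h\in E}\|DWh\|=2\varepsilon\kappa,$$

also when $\kappa=\infty$. Two codes in a common $\mathcal Z_\varepsilon(x)$ differ by an element of $E$. Conversely, for $h\in E$, both $h_+$ and $h_-$ lie in $\mathcal Z_\varepsilon(x)$ at $x=D(h_++h_-)/2$. This proves the first equality.

At that same $x$, any estimate is at distance at least $\|DWh\|/2$ from one of $DWh_+$ and $DWh_-$. Hence $R^*(\varepsilon)\ge\varepsilon\kappa$.

For the reverse inequality we may assume $\kappa<\infty$. Whenever $Z=\mathcal Z_\varepsilon(x)$ is nonempty, apply Lemma 2 with

$$y(z)=\kappa(Dz-x),\qquad p(z)=DWz,\qquad\rho=\varepsilon\kappa,$$

and let $\widehat v(x)$ be the center of the ball. Put $\widehat v(x)=0$ otherwise. This estimator has error at most $\varepsilon\kappa$, which completes the proof of Theorem 1. □

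## 3 Forest certification without a singular case

From now on the columns have unit norm. Fix $K>1$ and write

$$\Gamma=D^\top D,\qquad M=K^2\Gamma-W\Gamma W,\qquad Q(h)=h^\top Mh.$$

Call $h\in\mathcal H_k^+$ a *violator* if $Q(h)<0$. Then $\kappa_k(w)\le K$ exactly when there is no violator.

Let $w\in[0,1]^m$, and suppose the nonzero off-diagonal entries of $\Gamma$ form a forest. Each entry $M_{ij}=\Gamma_{ij}(K^2-w_iw_j)$ has the sign of $\Gamma_{ij}$. Choose $\sigma\in\{\pm1\}^m$ with $\sigma_i\sigma_jM_{ij}<0$ on every edge. The *type* of a connected subtree is the pair counting its vertices with $\sigma_i=1$ and with $\sigma_i=-1$. The subtree is *balanced* if both counts are at most $k$.

**Theorem 3** (Forest certification; source Theorems 4 and 5)**.** *We have $\kappa_k(w)\le K$ if and only if the principal submatrix $M[U]$ is positive semidefinite for every balanced subtree $U$. Given $\Gamma$ and its forest, this can be decided in $O(mk^3)$ arithmetic operations. For rational $\Gamma,w,K^2$, the bit complexity is polynomial, and every rejection comes with a rational violator of polynomial size.*

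*Proof of the criterion.* Suppose $f$ is supported in a balanced subtree and $Q(f)<0$. Then $h_i=\sigma_i|f_i|$ defines a violator, since $Q(h)\le Q(f)$.

Conversely, take a violator $h$ of smallest support $U$. For every partition of $U$ into nonempty sets $X$ and $Y$, the restrictions satisfy $Q(h_X),Q(h_Y)\ge0$. Therefore $h_X^\top Mh_Y<0$. In particular $U$ is connected, so it is a tree. Each of its edges is a cut by itself, so $M_{ij}h_ih_j<0$ on every edge. The signs of $h$ on $U$ are thus $\sigma$ or $-\sigma$. Hence $U$ is balanced, and $M[U]\not\succeq0$. □

The algorithm adds one edge at a time. If the edge has entry $a\neq0$ and the two sides have table values $\alpha,\beta\ge0$, it tests $\alpha\beta\ge a^2$ before dividing. Passing the test forces $\beta>0$. Failing it gives a negative vector by one formula, whether or not $\beta=0$. Appendix A proves the algorithmic claims.

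## 4 Hardness by completing a square

**Theorem 4** (Complexity of certification; source Theorem 9)**.** *With $k$ and a rational $K^2>1$ in the input, deciding $\kappa_k(\mathbf 1_{\{0\}})\le K$ is coNP-complete. This holds for rational unit-column dictionaries with $\frac78I\preceq D^\top D\preceq\frac98I$, pairwise correlations $O(m^{-4})$, and nonnegative entries. The two outcomes of the reduction are separated by an inverse-polynomial gap.*

These dictionaries form a subclass of those in the source's statement. The source evaluates the modulus of its instance exactly and compares Neumann series. We need only a bound. The columns are normalized indicators of sets that meet when two vertices of a graph are adjacent. An independent set of size $k$ makes a certain quadratic function equal to $-k$. If there is none, completing a square keeps the function a definite amount above $-k$. Appendix B gives the complete proof.

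## 5 Comparison, coverage, and limitations

The source's proofs are the only earlier proofs of these theorems that we know. Table 1 lists what changes.

| Step | Source | This paper |
|---|---|---|
| Finite modulus | Closed images of polyhedral cones and a subsequence argument | Induction along any circuit |
| Circuit characterization | Existence of a conformal circuit, then a decomposition by induction | The same induction |
| Minimax upper bound | Minimize a finite maximum, obtain active multipliers, compare variances, pass from finite to infinite intersections | Maximize one quadratic, compare variances, move along a segment |
| Forest algorithm | Separate zero-pivot witness; determinant bounds on bit length | One $2\times2$ test; bit lengths add |
| Hardness | Remove positive coordinates, invert on each support, compare series in two cases | Complete one square |

Table 1: Ingredients of the two proofs.

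**Substituting known short proofs.** Inserting the short proofs cited in Section 1 into the source's argument does not give the same saving. Kager's argument supplies closedness, but the deduction of a finite modulus and the conformal decomposition both remain. The proof of Kirszbraun's theorem in Gutev (2026) still places an optimizer in the convex hull of the active points and then passes from finite to infinite families. Section 2 needs none of these steps. Beyond linear algebra and convexity of the norm, it uses only that a continuous function attains its maximum on a compact set.

**Limitations.** We do not revisit the source's results on redundancy quotients, path selection, attenuation or perturbation. As in the source, the minimax estimator is not claimed to be efficient. The $O(mk^3)$ bound comes from a sharper count of the same table merges. Our hardness gap is inverse polynomial, as the theorem requires, but it is smaller than the gap in the source's construction.

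**Conclusion.** A circuit inside a difference of codes either is ignored by an identifiable intervention or places that difference between two sparser ones. This gives the qualitative theorem. A midpoint and a mean of largest variance give the sharp constants.

## AI USE STATEMENT

An AI system developed the proofs and wrote this paper. The proofs have not been formally verified.

## ETHICS STATEMENT

The work is mathematical and involves no data or participants. It makes no claim about the safety of interventions in deployed models.

## REPRODUCIBILITY STATEMENT

Every stated result is proved in the text or the appendices. No claim depends on a computation.

## A PROOF OF THE FOREST ALGORITHM

### A.1 Joining two blocks

Root each tree and start with every vertex as its own *block*. Visit the vertices in postorder. At $v$, join the finished blocks of its children to the block of $v$, from left to right.

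A *candidate* for a block with root $v$ is a pair $(U,f)$. Here $U$ is a balanced subtree of the block containing $v$, and $f$ is supported in $U$ with $f_v=1$. Its type is that of $U$, and its value is $Q(f)$. We maintain two properties for every block:

1. $M[U]\succeq0$ for every balanced subtree $U$ of the block.
2. For each type that occurs, a table holds a candidate of least value, together with that value.

A singleton has the one candidate $(\{v\},e_v)$, of value $M_{vv}>0$.

Suppose we join a block $X$ with root $v$ to a block $Y$ whose root $u$ is a child of $v$. Put $a=M_{vu}\ne0$. Examine every pair of table entries $(U,f)$ of $X$ and $(U',g)$ of $Y$ whose types sum to at most $(k,k)$. Their values $\alpha,\beta$ are nonnegative by property 1. Since $vu$ is the only edge between the blocks,

$$Q(sf+tg)=\alpha s^2+2ast+\beta t^2.\tag{3}$$

If $\alpha\beta<a^2$, take $s=|a|+\beta$ and $t=-\operatorname{sgn}(a)(|a|+\alpha)$. Then (3) equals

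$$(\alpha\beta-a^2)(\alpha+\beta+2|a|)<0.$$

Reject, and return the violator $h_i=\sigma_i|sf_i+tg_i|$.

Otherwise $\beta>0$, and

$$\big(U\cup U',\ f-(a/\beta)g\big)\quad\text{is a candidate of value}\quad\alpha-a^2/\beta.\tag{4}$$

For each type, the new table keeps the best among these candidates and the old entries of $X$.

Suppose no pair is rejected. A balanced subtree of $X\cup Y$ that meets both blocks has the form $S\cup S'$, for balanced subtrees $v\in S\subseteq X$ and $u\in S'\subseteq Y$. Let $\alpha,\beta$ be the table values for their types, and let $h$ be supported in $S\cup S'$. Then $Q(h_S)\ge\alpha h_v^2$. This follows from property 2 by scaling if $h_v\ne0$, and from property 1 if $h_v=0$. The same applies to $S'$, so

$$Q(h)\ge\alpha h_v^2+2ah_vh_u+\beta h_u^2\ge(\alpha-a^2/\beta)h_v^2\ge0.$$

This gives property 1 for the joined block. Taking $h_v=1$ and comparing with (4) gives property 2.

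If all joins succeed, the blocks are the trees of the forest. Property 1 and the criterion in Section 3 then certify $\kappa_k(w)\le K$.

### A.2 Operation count and bit length

The table of $X$ has at most $(k+1)\min(|X|,2k)$ entries. Number the vertices in preorder, so that each join concatenates two consecutive intervals $X$ and $Y$. The product $\min(|X|,2k)\min(|Y|,2k)$ counts the pairs $(i,j)$ with $i$ among the last $2k$ vertices of $X$ and $j$ among the first $2k$ of $Y$. Such a pair satisfies $0<j-i<4k$ and is counted in only one join.

Hence at most $4km(k+1)^2$ pairs of entries are examined, each in $O(1)$ operations. We form the subtree and vector in (4) only for entries that survive the join. This costs $O(k)$ per entry and $O(k^3)$ per join. The total is $O(mk^3)$.

For a reduced fraction, let $\ell$ be the binary logarithm of the larger of its absolute numerator and its denominator. Suppose $\ell\le b$ for all entries of $M$. Then

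$$\ell(\alpha-a^2/\beta)\le\ell(\alpha)+\ell(\beta)+2b+1.$$

The subtrees in (4) are disjoint. By induction, a value computed on $U$ therefore has $\ell\le(3b+1)|U|-(2b+1)$, where $|U|\le2k$. Each nonzero coordinate of a stored vector is a product of fewer than $2k$ factors $-a/\beta$. So all numbers, including those in a returned violator, have polynomial length. This completes the proof of Theorem 3. □

## B PROOF OF THE COMPLEXITY THEOREM

### B.1 The reduction

Deciding whether an $N$-vertex graph has an independent set of size $k$ is NP-complete; it is the CLIQUE problem of Karp (1972) in the complementary graph. Assume $N\ge2$ and $1\le k\le N$. Let $A$ be the adjacency matrix, and put $t=N^{-4}$.

Add a vertex $0$ adjacent to all others. Assign to each vertex $j$ the set of its incident edges, padded with private elements to size $N^4$. Let $d_j$ be $N^{-2}$ times the indicator of this set. This gives $m=N+1$ nonnegative rational unit vectors in polynomial dimension, with

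$$\Gamma=\begin{pmatrix}1&t\mathbf 1^\top\\ t\mathbf 1&I+tA\end{pmatrix}.$$

All degrees are at most $N$, so $\|\Gamma-I\|_{\rm op}\le tN\le1/8$. All correlations are $0$ or $t$.

For $w=\mathbf 1_{\{0\}}$ we have $\|DWh\|=|h_0|$. Thus $\kappa_k(w)^{-2}$ is the infimum of $h^\top\Gamma h$ over $h\in\mathcal H_k^+$ with $h_0=1$. Writing $h=(1,-tu)$ gives

$$h^\top\Gamma h=1+t^2F(u),\qquad F(u)=\|u\|^2-2\,\mathbf 1^\top u+t\,u^\top Au.$$

If $S$ is an independent set of size $k$, then $u=\mathbf 1_S$ is admissible and $F(u)=-k$.

Suppose there is no such set. An admissible $u$ has at most $k$ positive entries. Choose a set $S$ of exactly $k$ vertices containing them, and put $e=u-\mathbf 1_S$. Since $u\le0$ outside $S$,

$$\|u\|^2-2\,\mathbf 1^\top u\ge\|u\|^2-2\,\mathbf 1_S^\top u=\|e\|^2-k.$$

Since $S$ contains an edge and $\|A\|_{\rm op}\le N$,

$$u^\top Au=\mathbf 1_S^\top A\mathbf 1_S+2e^\top A\mathbf 1_S+e^\top Ae\ge2-2N^{3/2}\|e\|-N\|e\|^2.$$

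Using $tN\le1/2$ and completing the square, we obtain

$$F(u)+k\ge2t-2tN^{3/2}\|e\|+\tfrac12\|e\|^2\ge2t-2t^2N^3\ge t.$$

So $\kappa_k(w)^{-2}\le1-kt^2$ if an independent $k$-set exists, and $\kappa_k(w)^{-2}\ge1-kt^2+t^3$ otherwise. Choose

$$K^{-2}=1-kt^2+t^3/2\in(0,1).$$

Then $\kappa_k(w)\le K$ exactly when there is no independent $k$-set. This proves coNP-hardness, with a gap of $N^{-12}$ in $\kappa_k(w)^{-2}$.

### B.2 Short rational violators

We follow the source in minimizing over a simplex, a standard device in quadratic programming (Murty and Kabadi, 1987). Choosing a smallest support makes the stationary point unique. The argument applies to every rational $D$, $w$ and $K^2$.

Take a violator $h$ of smallest support $J$, with sign vector $s\in\{\pm1\}^J$, and scale it so that $s^\top h_J=1$. In the affine space $L=\{g\in\mathbb R^J:s^\top g=1\}$, consider the simplex $P$ on which $s_ig_i\ge0$ for all $i$. By minimality of $J$, we have $Q\ge0$ on the relative boundary of $P$. Hence $Q$ attains its negative minimum over $P$ at a relative interior point $g$. This point is a violator and is stationary for $Q|_L$.

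If $Q|_L$ had a second stationary point, the quadratic $Q$ would be constant and negative on the line through the two. That line meets the relative boundary of $P$, a contradiction. Therefore the rational linear system

$$M[J]g=\lambda s,\qquad s^\top g=1$$

has exactly one solution $(g,\lambda)$. By Cramer's rule it has polynomial size. The sign counts of $g$ and the inequality $Q(g)<0$ can be checked in polynomial time. Thus certification is in coNP, which completes the proof of Theorem 4. □
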